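# Counting Solutions of Model RB: The Exact Scaling Window and a Polynomial-Time Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether a random instance of Model RB with $n$ variables and domain size $d\sim n^\alpha$ has at least $d^{n/t}$ solutions. The arity $k\ge2$, the exponent $\alpha>0$, the tightness $0<p<1$ and the finite number $t>1$ are fixed but otherwise arbitrary. We determine the probability of this event up to $o(1)$, uniformly in the number of constraints. If $\alpha>1/(2k-1)$, the transition takes place within a single constraint. If $\alpha\le1/(2k-1)$, it has a Gaussian window of order $n^{(1-(2k-1)\alpha)/2}\ln n$ constraints, and the point predicted by the first moment lies outside this window. Both statements follow from a central limit theorem for the logarithm of the number of solutions. We also give a deterministic polynomial-time algorithm which, at any fixed density below the satisfiability threshold, counts the solutions with high probability to within any prescribed inverse-polynomial relative error.

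## Introduction

The first question about a phase transition in a random combinatorial problem is where it occurs. The next is how the probability passes from 1 to 0, that is, what the width and shape of the scaling window are. For constraint satisfaction problems (CSPs) with growing domains, Xu and Li (2000) introduced Model RB and located its satisfiability threshold when $\alpha>1/k$ and $k\ge\tau$, where $\tau=1/(1-p)$. Zhao, Xu and Zheng (2008) bounded the satisfiability window under the same conditions. Liu, Xu and Zhou (2020) relaxed the conditions for the threshold to $\alpha>1/(2k-1)$ and $k\ge\tau\ln\tau/(\tau-1)$. They also showed that the plain second moment method can go no further.

Counting problems have phase transitions too. Following work of Bailey, Dalmau and Kolaitis (2007) on #SAT, Yin and Huang (2011) considered #CSP($\ge d^{n/t}$), the problem of deciding whether an instance has at least $d^{n/t}$ solutions. For Model RB with $rn\ln n$ constraints, their main theorem places the transition at $r\ln\tau=\alpha(1-1/t)$. It assumes $\alpha>1/k$ together with a restriction on the tightness, and it determines the critical number of constraints up to $o(n\ln n)$. For fixed domains, limit laws for the number of solutions are known in several models. The logarithm has bounded fluctuations in many symmetric problems (Coja-Oghlan, Kapetanopoulos and Müller 2018) and is asymptotically normal in random 2-SAT (Chatterjee et al. 2024). We know of no published result of this kind for Model RB.

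Our first goal is to describe the counting transition completely, with no condition linking $k$, $\alpha$ and $p$. Theorem 1 gives the scaling function, the width of the window with its constant, and the displacement of its centre. Theorem 2 gives the limit law of the number of solutions at every fixed positive density below the satisfiability threshold. Both include the range $\alpha\le1/(2k-1)$, where a typical instance turns out to have only a vanishing fraction of the expected number of solutions.

Our second goal is algorithmic. The algorithm AE-count of Yin and Huang returns the expected number of solutions, and Theorem 2 shows that this is asymptotically correct exactly when $\alpha>1/(2k-1)$. Theorem 3 makes AE-count the first member of a sequence of polynomial-time estimators. For every $\alpha>0$, every fixed $C$ and every fixed density below the satisfiability threshold, one of them has relative error $O(n^{-C})$ with high probability. Consequently, for fixed $t$, random instances of #CSP($\ge d^{n/t}$) can be decided in polynomial time with high probability, even inside the window.

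The closest work in method is that of He, Li and Yang (2026), who count solutions of random $k$-SAT below condensation for large $k$. They combine a bound on pairs of similar solutions, stable under deletion of variables, with cancellation in a cavity recursion. Our Lemmas 2–4 and 7 have the same general plan, with the growing domain supplying the cancellation. Expanding a random partition function over subgraphs to find its fluctuations goes back to Aizenman, Lebowitz and Ruelle (1987). Our estimator is the classical inclusion–exclusion form of the cluster expansion; for related truncation algorithms in spin glasses, see Bencs et al. (2025).

## Preliminary

Fix $k\ge2$ and $\alpha>0$. To allow for rounding, $d$ is an integer with $d\sim n^\alpha$, and $p=p(n)$ converges to a constant in $(0,1)$ with $pd^k$ an integer. All formulas use these actual values of $d$ and $p$. We write $\tau=1/(1-p)$, $[n]=\{1,\dots,n\}$ and $\ln^+x=\ln\max(x,1)$.

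**Definition 1** (*Model RB*). *An instance has $n$ variables with domain $[d]$ and $m$ independent constraints. Constraint $i$ has a uniformly random $k$-element scope $S_i\subseteq[n]$ and, independently, a uniformly random relation consisting of exactly $(1-p)d^k$ allowed tuples. The number of solutions is $X_m$.*

Thus $EX_m=d^n\tau^{-m}$, which equals 1 at
$$m_*=\frac{n\ln d}{\ln\tau}.$$
In all lemmas we assume $m\le(1-\eta)m_*$ for a fixed $\eta\in(0,1)$. Estimates are uniform in $m$, and $n$ is sufficiently large.

Let $\psi_i(x)$ equal $\tau$ if the assignment $x$ satisfies constraint $i$, and 0 otherwise. Put $f_i=\psi_i-1$. We also regard both as functions of the tuple on $S_i$. With $\lambda=(\tau-1)/(1-d^{-k})$,
$$\sum_{a\in[d]^k}f_i(a)=0,\qquad Ef_i(a)=0,\qquad Ef_i(a)f_i(b)=\lambda\left(\mathbf 1_{a=b}-d^{-k}\right).\tag{1}$$
For $H\subseteq[m]$, put $\psi_H=\prod_{i\in H}\psi_i$, $f_H=\prod_{i\in H}f_i$ and $V(H)=\bigcup_{i\in H}S_i$.

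**Definition 2** (*Sub-instances*). *For $A\subseteq[m]$, let $X(A)$ count the assignments of all $n$ variables that satisfy the constraints in $A$, and put*
$$Z(A)=d^{-n}\sum_x\psi_A(x)=d^{-n}\tau^{|A|}X(A).$$
*The average over a uniform solution of $A$ is written $\langle\cdot\rangle_A$. If there is no solution, we average over all assignments instead. For $U\subseteq[n]$ and $a\in[d]^U$, put $\rho^A_U(a)=d^{|U|}\langle\mathbf 1_{x_U=a}\rangle_A$.*

For disjoint $A$ and $H$ we have $Z(A\cup H)=Z(A)\langle\psi_H\rangle_A$.

**Definition 3** (*Cavity*). *A cavity is a set $A=\{i\in J:S_i\cap T=\emptyset\}$, where $J\subseteq[m]$ and $T\subseteq[n]$ are deterministic and $|T|$ is bounded. For a bounded set $U$ of variables disjoint from $T$, the cavity $A-U$ is obtained by replacing $T$ with $T\cup U$.*

Here and below, "bounded" means of size at most an arbitrary constant independent of $n$. The next notation is borrowed from random matrix theory (Erdős, Knowles and Yau 2013).

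**Definition 4** (*Domination*). *An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. For random variables $Y$ and $\Lambda\ge0$, we write $Y\prec\Lambda$ if, for each $\varepsilon>0$, $|Y|\le n^\varepsilon\Lambda$ w.o.p.*

All such statements will be uniform in their indices. They therefore hold simultaneously for polynomially many choices, such as all bounded $U$ and all $a\in[d]^U$. By Markov's inequality, $Y\prec\Lambda$ follows if every conditional $L^q$ norm of $Y$ is $O_q(\Lambda)$, where the conditioning determines $\Lambda$. Conversely, if $Y\prec\Lambda$ and $|Y|\le n^{O(1)}$ always, then $E|Y|\le n^{o(1)}E\Lambda+O(n^{-C})$ for every $C$. Since $m=O(n\ln n)$, Chernoff's bound gives the *degree bound*: w.o.p. every variable lies in at most $\ln^2n$ scopes.

Besides the inequalities of Chernoff, Hoeffding and Azuma, we use three known results.

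* **Negative association** (Joag-Dev and Proschan 1983). Take nonnegative functions of disjoint sets of the entries $\psi_i(a)$, either all nondecreasing or all nonincreasing. The expectation of their product is at most the product of their expectations.
* **The Efron–Stein inequality** (Boucheron, Lugosi and Massart 2013, Theorem 3.1). If $G$ and $G_j$ are square-integrable functions of independent variables and $G_j$ does not depend on the $j$th variable, then $\operatorname{Var}G\le\sum_jE(G-G_j)^2$.
* **Normal approximation** (Ross 2011, Section 3.2). Let centred variables $Y_i$ have a dependency graph of maximum degree less than $\kappa$, and let $s^2=\operatorname{Var}\sum Y_i$. The Wasserstein distance from $\sum Y_i/s$ to $N(0,1)$ is at most
$$\kappa^2s^{-3}\sum E|Y_i|^3+3\kappa^{3/2}s^{-2}\Big(\sum EY_i^4\Big)^{1/2}.$$

**Lemma 1.** *Fix the scopes, a bounded $H\subseteq[m]$, a set $U\subseteq[n]$ and $a\in[d]^U$. Put $U'=V(H)\setminus U$. For every $c:[d]^{U'}\to\mathbb R$ and $q\ge2$,*
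$$\Big\|\sum_bc(b)f_H(a,b)\Big\|_{L^q}\le C_{q,|H|}\Big(\sum_bc(b)^2\Big)^{1/2}.$$

*Proof.* First take one relation and coefficients $c\ge0$. Negative association and Hoeffding's lemma give $E\exp(s\sum cf_i)\le\exp(s^2\tau^2\sum c^2/8)$ for all real $s$. This implies the moment bound, and splitting $c$ into positive and negative parts removes the sign condition.

If the coefficients $Y_b$ are random but independent of $f_i$, Minkowski's inequality then gives
$$\Big\|\sum_bY_bf_i(b)\Big\|_{L^q}^2\le C_q^2\Big\|\sum_bY_b^2\Big\|_{L^{q/2}}\le C_q^2\sum_b\|Y_b\|_{L^q}^2.$$
Apply this to the relations of $H$ in turn. Distinct $b\in[d]^{U'}$ give distinct lists of tuples, so the claim follows. □

## Phase Transitions of #CSP($\ge d^{n/t}$)

Let $\Phi$ be the standard normal distribution function, and define
$$\sigma_m^2=\Big(\frac p{1-p}\Big)^2\frac{k^2m^2}{2n\,d^{2k-1}}\Big(1+\frac{(k-1)^2d}{2n}\Big).\tag{2}$$

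**Theorem 1.** *Fix $k\ge2$, $\alpha>0$, the limiting tightness in $(0,1)$, and a real number $t>1$. Put $m_0=(1-1/t)m_*$ and $\Delta=\sigma_{m_0}/\ln\tau$. There is a deterministic $m_{cr}=m_{cr}(n)$ such that*
$$\lim_{n\to\infty}\ \sup_{m\ge0}\ \left|\Pr[X_m\ge d^{n/t}]-\Phi\Big(\frac{m_{cr}-m}{\Delta}\Big)\right|=0,\tag{3}$$
*where $m$ ranges over the integers. Moreover:*

*(i) If $\alpha>1/(2k-1)$, then $m_{cr}=m_0$ and $\Delta\to0$.*

*(ii) If $\alpha\le1/(2k-1)$, then $\Delta=\Theta(n^{(1-(2k-1)\alpha)/2}\ln n)$ and*
$$m_{cr}=m_0-(1+o(1))\frac{\sigma_{m_0}^2}{2\ln\tau}.$$
*In particular, $(m_0-m_{cr})/\Delta\to\infty$.*

Formula (14) in the next section determines $m_{cr}$ in case (ii) to within two constraints. Theorem 1 will follow from a limit law.

**Theorem 2.** *Fix $k$, $\alpha$ and the limiting tightness as above, and let $\eta m_*\le m\le(1-\eta)m_*$ for a fixed $\eta>0$. Then*
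$$\frac{\ln X_m-\ln EX_m+b_m}{\sigma_m}\ \longrightarrow\ N(0,1)\quad\text{in distribution}.$$
*Here $b_m=0$ if $\alpha>1/(2k-1)$. Otherwise $b_m=\ln EX_m-E\ln^+X_m=(1+o(1))\sigma_m^2/2$.*

We first show that two random solutions rarely agree on many variables. We then use this to compute the effect of adding one constraint, and finally we sum these effects.

**Lemma 2.** *There is a constant $0<\gamma<\min(1/2,\alpha/4)$ with the following property. Put $\delta=n^{-\gamma}$ and $K=\delta n$. Call $A$ **spread** if $Z(A)>0$ and two independent uniform solutions of $A$ agree on at least $K$ variables with probability at most $e^{-K}$. Then for every cavity $A$, w.o.p., $Z(A)\ge e^{-2K}$ implies that $A$ is spread.*

*Proof.* For a set $I$ of $s$ variables, let $\nu(I)$ count the scopes contained in $I$. It is binomial with mean at most $ms/n\le(1-\eta)s\ln d/\ln\tau$. By Chernoff's bound there is a constant $0<c<\eta/2$ such that
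$$\Pr\left[\tau^{\nu(I)}>d^{(1-\eta/2)s}\right]\le d^{-cs}.$$
Choose $0<\gamma<\min(1/2,c\alpha/2)$. For $s\ge K$ we have $\binom nsd^{-cs}\le(en^\gamma d^{-c})^s\le e^{-7s}$. So w.o.p. $\tau^{\nu(I)}\le d^{(1-\eta/2)|I|}$ whenever $|I|\ge K$. Fix scopes with this property; they determine $A$.

Let $\Gamma=d^{-2n}\sum\psi_A(x)\psi_A(y)$, summed over pairs that agree on at least $K$ variables. By (1), $E\psi_i(x)\psi_i(y)$ equals $\tau$ if $x$ and $y$ agree on $S_i$, and is at most 1 otherwise. Grouping pairs by their agreement set gives
$$E\Gamma\le\sum_{s\ge K}\binom nsd^{-s}d^{(1-\eta/2)s}\le e^{-6K}.$$
Hence $\Gamma\le e^{-5K}$ w.o.p. The probability in the definition of spread is $\Gamma/Z(A)^2$. □

Let $A$ be a cavity and $U$ a bounded set of variables disjoint from $T$. Put $B=A-U$ and $N=A\setminus B$, so that $N$ consists of the constraints of $A$ that meet $U$. For $a\in[d]^U$ define
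$$W(a)=\langle\psi_N(a,\cdot)\rangle_B=\sum_{H\subseteq N}\langle f_H(a,\cdot)\rangle_B,\qquad\overline W=d^{-|U|}\sum_aW(a).\tag{4}$$
Here the variables of $U$ are set to $a$ and the others are averaged. The variables of $U$ are unconstrained in $B$, so
$$Z(A)=Z(B)\overline W,\qquad\text{and}\qquad\rho_U^A=W/\overline W\quad\text{if }Z(A)>0.\tag{5}$$

**Lemma 3.** *Let $\chi$ be the indicator that $B$ is spread.*

*(a) $\chi W(a)\prec1$.*

*(b) If $|U|=1$, then w.o.p. either $\chi=0$ or $\overline W\ge1/2$.*

*(c) For every $C$ and every sufficiently large constant $L$, with probability at least $1-n^{-C}$,*
$$\chi\max_a\Big|\sum_{H\subseteq N,\ |H|>L}\langle f_H(a,\cdot)\rangle_B\Big|\le n^{-C}.$$

*Proof.* Let $N_0=\{i\in N:S_i\subseteq U\}$ and $N_1=N\setminus N_0$. For fixed $\ell$,
$$\Pr[|N_0|\ge\ell]\le\big(m\cdot O(n^{-k})\big)^\ell\le n^{-\ell/2}.\tag{6}$$
Let $\mathcal F$ be generated by the sets $S_i\cap(T\cup U)$ and the constraints in $B$. By the degree bound, we may work on the $\mathcal F$-measurable event that $B$ is spread and $|N|\le|U|\ln^2n$.

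Given $\mathcal F$, the relations of $N$ are independent and uniform. The sets $S_i\setminus U$ for $i\in N_1$ are independent uniform subsets of $[n]\setminus(T\cup U)$, of prescribed positive sizes. Each lies inside a given set of fewer than $K$ variables with probability at most $2\delta$.

(a) Put $W_1(a)=\langle\psi_{N_1}(a,\cdot)\rangle_B$. Write $W_1(a)^q$ as an average over $q$ independent solutions $x^1,\dots,x^q$ of $B$. Outside a set of measure $q^2e^{-K}$, every two of them agree on fewer than $K$ variables.

For such solutions and $i\in N_1$, the $q$ tuples seen by constraint $i$ are distinct except with probability $q^2\delta$. If they are distinct, the expectation of $\prod_{s\le q}\psi_i(a,x^s)$ over the relation is at most 1, by negative association. It is always at most $\tau^q$. Therefore
$$E[W_1(a)^q\mid\mathcal F]\le(1+q^2\delta\tau^q)^{|N|}+q^2e^{-K}\tau^{q|N|}\le2.\tag{7}$$
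Since $W\le\tau^{|N_0|}W_1$, (6) and (7) prove (a).

(b) Now $N_0=\emptyset$. Condition also on all scopes. The $d$ variables $W(a)$ have mean 1 and a common second moment $M$, and they are nondecreasing functions of disjoint sets of entries. By (7) and Jensen's inequality, $M\prec1$ on our event. Negative association and the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
$$Ee^{-sd\overline W}\le e^{d(-s+s^2M/2)}\qquad(s>0).$$
Taking $s=1/(2M)$, the conditional probability that $\overline W<1/2$ is at most $e^{-d/(8M)}$. This proves (b).

(c) Given $\mathcal F$, the terms for different $H$ are orthogonal, since the relations are independent and the $f_i$ are centred. If $x,y$ agree on fewer than $K$ variables and $i\in N_1$, then (1) gives
$$\big|E[f_i(a,x)f_i(a,y)\mid\mathcal F]\big|\le\lambda(2\delta+d^{-k})\le3\lambda\delta.$$
When $|N_0|\le\ell<L$, the conditional second moment of the sum in (c) is therefore at most
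$$(1+\tau)^\ell\sum_{h>L-\ell}(3\lambda\delta|N|)^h+e^{-K}(1+\tau^2)^{|N|}\le n^{-\gamma(L-\ell)}.$$
Take $\ell>2C+2$ and then $L$ large. The claim follows from (6), Chebyshev's inequality and a union bound over $a$. □

Lemma 2 needs a lower bound on $Z$, and Lemma 3 needs the conclusion of Lemma 2. We obtain both by adding the constraints one at a time.

**Lemma 4.** *Every cavity $A$ is spread w.o.p. In (4) and (5), we have $\overline W\ge2^{-|U|}$ w.o.p., $W(a)\prec1$ and $\rho_U^A(a)\prec1$.*

*Proof.* Put $Z_j=Z([j])$ and $\xi_j=\langle f_j\rangle_{[j-1]}$, so that $Z_j=Z_{j-1}(1+\xi_j)$. Call $j$ *good* if $\rho^{[j]}_{\{v\}}(a)\le d^{1/4}$ for all $v$ and $a$.

Under the degree bound, $Z_j\ge e^{-K}$ implies $Z([j]-\{v\})\ge\tau^{-\ln^2n}Z_j\ge e^{-2K}$ for every $v$. Lemma 2, Lemma 3(a,b) and (5) thus show that w.o.p., for all $j\le m$,
$$Z_j\ge e^{-K}\ \Longrightarrow\ j\text{ is good}.\tag{8}$$

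Let $\xi_j'=\xi_j\mathbf 1_{\{j-1\text{ good}\}}$. These are martingale differences bounded by $\tau$, so Azuma's inequality gives $\max_j|\sum_{i\le j}\xi_i'|\prec n^{1/2}$. If $j-1$ is good, each tuple on $S_j$ has probability at most $d^{-3/4}$ under $\langle\cdot\rangle_{[j-1]}$. The squares of these probabilities then sum to at most $d^{-3/4}$, and Lemma 1 gives $\xi_j'\prec d^{-3/8}$. Hence $\sum_j(\xi_j')^2\prec nd^{-3/4}$. By the choice of $\gamma$, w.o.p., for all $j$,
$$|\xi_j'|\le\tfrac12,\qquad\sum_{i\le j}\ln(1+\xi_i')\ge\sum_{i\le j}\big(\xi_i'-(\xi_i')^2\big)\ge-K.$$

Assume this and (8). We have $Z_0=1$. If $Z_0,\dots,Z_{j-1}\ge e^{-K}$, then $\xi_i=\xi_i'$ for all $i\le j$, and so $Z_j\ge e^{-K}$. By induction, this bound holds for every $j$.

By exchangeability, $Z(J)\ge e^{-K}$ w.o.p. for every deterministic $J$. The degree bound gives $Z(A)\ge e^{-2K}$ w.o.p. for every cavity, so $A$ is spread by Lemma 2. Deleting the variables of $U$ one at a time and applying Lemma 3(b) gives $\overline W=Z(A)/Z(B)\ge2^{-|U|}$. The remaining claims follow from Lemma 3(a) and (5). □

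We record how (4) will be used. Let $H\subseteq N$ be bounded and put $U'=V(H)\setminus U$. If $c:[d]^{U'}\to\mathbb R$ is determined by the scopes and the relations of $B$, Lemma 1 gives
$$d^{-|U'|}\sum_bc(b)f_H(a,b)\ \prec\ d^{-|U'|/2}\|c\|_\infty.\tag{9}$$
For $c=\rho^B_{U'}$ the left side is the term of (4) indexed by $H$, and $\|c\|_\infty\prec1$ by Lemma 4.

For each fixed $L$, there are w.o.p. only $(\ln n)^{O(1)}$ terms with $|H|\le L$. Lemmas 3(c) and 4 control the sum of the others. Thus, *to estimate (4) up to an error $\prec\Lambda$, where $\Lambda$ is at least a fixed negative power of $n$, it suffices to estimate each term with bounded $H$ to that accuracy.*

Next define the weight of a pair of constraints, and the total weight, by
$$w_{ij}=d^{-n}\sum_xf_i(x)f_j(x),\qquad Q=\sum_{i<j}w_{ij}.$$
By (1), $w_{ij}=0$ if the two scopes are disjoint.

Call a set of constraints *connected* if the intersection graph of its scopes is connected. A connected set of $\ell$ constraints covers at most $\ell(k-1)+1$ variables. Let $v_\ell(j)$ be the least number of variables covered by a connected set of $\ell$ constraints containing $j$. If there is no such set, put $v_\ell(j)=\ell(k-1)+1$. In either case $v_\ell(j)\ge k$.

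**Lemma 5.** *Let $J\subseteq[m]\setminus\{j\}$ be deterministic. Put $\xi=\langle f_j\rangle_J$ and $\zeta=\sum_{i\in J}w_{ij}$. Then*
$$\xi\prec d^{-v_2(j)/2},\qquad\xi-\zeta\prec d^{-v_3(j)/2}.$$

*Proof.* For any cavity $A$ and bounded $U$, apply (9) to the terms of (4) with $H\ne\emptyset$. Since $\rho_U^A-1=(W-\overline W)/\overline W$ w.o.p., we obtain
$$\|\rho_U^A-1\|_\infty\prec\max_{i\in N}d^{-|S_i\setminus U|/2}.\tag{10}$$
If $N$ is empty, both sides are zero.

Now take $A=J$ and $U=S_j$, which is allowed because the estimates hold simultaneously for all $k$-sets $U$. The right side of (10) is at most $d^{-(v_2(j)-k)/2}$.

Put $\Lambda=d^{-(v_3(j)-k)/2}$. Any two members of $N$ form a connected triple with $j$. By (9), every term of (4) with bounded $|H|\ge2$ is therefore $\prec\Lambda$.

For $H=\{i\}$, put $U'=S_i\setminus U$ and $g_i(a)=d^{-|U'|}\sum_bf_i(a,b)$. Use (9) with $c=\rho^B_{U'}-1$, and then (10) for the cavity $B$ and the set $U'$. This gives
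$$\langle f_i(a,\cdot)\rangle_B-g_i(a)\ \prec\ d^{-|U'|/2}\max_{i'\in B,\ S_{i'}\cap U'\ne\emptyset}d^{-|S_{i'}\setminus U'|/2}\ \le\ \Lambda.$$
The last inequality holds because $\{j,i,i'\}$ is connected and covers $k+|U'|+|S_{i'}\setminus U'|$ variables.

Thus $W-1-\sum_{i\in N}g_i\prec\Lambda$. Each $g_i$ has average zero by (1), so $\overline W-1\prec\Lambda$. Lemma 4 now gives $\rho^J_U-1-\sum_{i\in N}g_i\prec\Lambda$. Finally,
$$\xi=d^{-k}\sum_a\big(\rho_U^J(a)-1\big)f_j(a),\qquad\zeta=d^{-k}\sum_a\sum_{i\in N}g_i(a)f_j(a).$$
The relation of $j$ is independent of these coefficients, so Lemma 1 supplies a further factor $d^{-k/2}$ in both estimates. □

**Lemma 6.** *If $\eta m_*\le m\le(1-\eta)m_*$, then $Q/\sigma_m\to N(0,1)$ in distribution. If also $\alpha<1$, then $EQ^2\sim\sigma_m^2$.*

*Proof.* Given the scopes, the $w_{ij}$ are centred and orthogonal. Call $\{i,j\}$ an *$s$-pair* if $|S_i\cap S_j|=s$. For an $s$-pair with $s\ge1$, (1) and Lemma 1 give
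$$Ew_{ij}^2=\lambda^2\big(d^{s-2k}-d^{-2k}\big),\qquad\|w_{ij}\|_{L^4}=O(\|w_{ij}\|_{L^2}).$$
The number $M_s$ of $s$-pairs satisfies
$$EM_s\sim\frac{m^2}2\binom ks^2\frac{s!}{n^s}.$$
The contributions of $s=1,2$ to $EQ^2$ sum to $(1+o(1))\sigma_m^2$. For $\alpha<1$ the other contributions are negligible, which proves the second claim.

The indicators counted by $M_s$ are pairwise independent, and $EM_1,EM_2\to\infty$. Hence, with probability tending to 1, all of the following hold:

* $M_1\sim EM_1$ and $M_2\sim EM_2=\Theta(\ln^2n)$;
* there is no $s$-pair with $s\ge3$, since $m^2/n^3\to0$;
* no two 2-pairs share a constraint, since $m^3/n^4\to0$;
* the degree bound holds.

Fix such scopes. Discard the $O(\ln^4n)$ 1-pairs that contain a member of a 2-pair. Their total variance is $o(\sigma_m^2)$. The sum over the remaining 1-pairs and the sum over the 2-pairs are independent, and their variances add up to $(1+o(1))\sigma_m^2$.

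Join two pairs in the dependency graph when they share a constraint. The normal approximation bound is $O(\ln^4n/\sqrt{M_1})$ for the first sum, where $\kappa=O(\ln^2n)$. It is $O(1/\sqrt{M_2})$ for the second, where $\kappa=1$. Both bounds tend to zero. □

*Proof of Theorem 2.* Write $\sigma=\sigma_m$, and note that $\sigma^2=\Theta\big((n+d)d^{1-2k}\ln^2n\big)$.

For fixed $\ell$ and $v$, the probability that $j$ and some $\ell-1$ other constraints cover at most $v$ variables is $O(m^{\ell-1}n^{v-k}n^{-k(\ell-1)})$. Hence, for integers $z\ge0$,
$$\Pr[v_\ell(j)\le\ell(k-1)+1-z]\le n^{-z+o(1)}.$$
If $\alpha\le1$, let $\Omega$ be the whole probability space. If $\alpha>1$, let $\Omega$ be the event that $v_\ell(j)\ge\ell(k-1)$ for all $j$ and $\ell=2,3$. In both cases $\Omega$ depends only on the scopes and $\Pr[\Omega]\to1$. Summing over the possible values of $z$ gives
$$\sum_jE\big[\mathbf 1_\Omega d^{-v_2(j)}\big]\le n^{o(1)}\sigma^2,\qquad\sum_jE\big[\mathbf 1_\Omega d^{-v_3(j)}\big]\le n^{o(1)}d^{1-k}\sigma^2.\tag{11}$$

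Let $\xi_j,\zeta_j$ be the quantities of Lemma 5 for $J=[j-1]$. Then $Q=\sum\zeta_j$. Also, w.o.p. all $|\xi_j|\le1/2$ and $\ln Z([m])=\sum\ln(1+\xi_j)$. Lemma 5 and (11) give
$$\sum_jE[\mathbf 1_\Omega\xi_j^2]\le n^{o(1)}\sigma^2,\qquad\sum_jE[\mathbf 1_\Omega(\xi_j-\zeta_j)^2]=o(\sigma^2).\tag{12}$$

(a) *Suppose $\alpha>1/(2k-1)$.* Then $\sigma\le n^{-c}$ for some $c>0$, so (12) shows that $\sum\xi_j^2/\sigma\to0$ in probability. Given the scopes, the $\xi_j-\zeta_j$ are martingale differences, so (12) also shows that $\sum(\xi_j-\zeta_j)/\sigma\to0$ in probability. Since $|\ln(1+\xi)-\xi|\le\xi^2$ for $|\xi|\le1/2$, we get $(\ln Z([m])-Q)/\sigma\to0$ in probability. Lemma 6 completes this case.

(b) *Suppose $\alpha\le1/(2k-1)$.* Then $\Omega$ is the whole space. Put $\varphi(J)=\ln^+X(J)-\ln EX(J)$. This is always $O(n\ln n)$, and it equals $\ln Z(J)$ w.o.p. by Lemma 4.

Let $G=\varphi([m])-Q$, and let $G_j$ be the same quantity with constraint $j$ deleted. With $\xi,\zeta$ as in Lemma 5 for $J=[m]\setminus\{j\}$, we have $G-G_j=\ln(1+\xi)-\zeta$ w.o.p. Therefore
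$$(G-G_j)^2\prec d^{-v_3(j)}+d^{-k}d^{-v_2(j)}.$$
The Efron–Stein inequality and (11) give $\operatorname{Var}G=o(\sigma^2)$. Since $EG=-b_m$, the limit law follows from Lemma 6.

It remains to evaluate $b_m$. Taylor's formula and Lemma 5 give
$$\varphi([j])-\varphi([j-1])-\xi_j+\tfrac12\xi_j^2\ \prec\ d^{-k/2}d^{-v_2(j)}.\tag{13}$$
As $E\xi_j=0$, summing expectations and using (11) yields $b_m=\frac12\sum E\xi_j^2+o(\sigma^2)$. By orthogonality and Lemma 6, $\sum E\zeta_j^2=EQ^2\sim\sigma^2$. The triangle inequality in $L^2$ and (12) then give $\sum E\xi_j^2\sim\sigma^2$. □

*Proof of Theorem 1.* First take $|m-m_0|\le n+1$. These values lie in the range of Theorem 2 for a suitable $\eta$, and $\sigma_m\sim\sigma_{m_0}$ uniformly. Put
$$h(m)=\ln EX_m-b_m-\frac nt\ln d=(m_0-m)\ln\tau-b_m.$$
Theorem 2 holds for every sequence $m(n)$ in this range, and its limit law is continuous. Hence, uniformly in $m$,
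$$\Pr[X_m\ge d^{n/t}]=\Phi\big(h(m)/\sigma_m\big)+o(1).$$

In case (i), $h(m)=(m_0-m)\ln\tau$, and we take $m_{cr}=m_0$.

In case (ii), (13) and $\xi_j\prec d^{-k/2}$ give $b_j-b_{j-1}=o(1)$ uniformly. Extend $h$ by linear interpolation. Its slope is uniformly $-(1+o(1))\ln\tau$, and $h(m_0)=-(1+o(1))\sigma_{m_0}^2/2=o(n)$. So $h$ has a unique zero $m_{cr}$ in the range, and this zero has the stated asymptotics.

In both cases $h(m)/\sigma_m=(1+o(1))(m_{cr}-m)/\Delta$. Since $\Phi((1+o(1))x)-\Phi(x)\to0$ uniformly in $x$, this proves (3) in the range considered. At its two ends, both terms of (3) tend to 1 and to 0 respectively. Both terms are nonincreasing in $m$, so (3) holds for all $m$. The statements about $\Delta$ follow from (2). □

For fixed $r$ and $m\sim rn\ln n$, Theorem 1 recovers the critical values $r_{cr}=\alpha(1-1/t)/\ln\tau$ and $p_{cr}=1-e^{-\alpha(1-1/t)/r}$ of Yin and Huang, without their restrictions. It also settles the critical point itself. In case (i) the window contains at most one integer. In case (ii), an instance with $\lfloor m_0\rfloor$ constraints has at least $d^{n/t}$ solutions in expectation, yet it has fewer with probability tending to 1.

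## On Estimating the Number of Solutions

In the range of Theorem 2, $X_m/EX_m$ tends in probability to 1 if $\alpha>1/(2k-1)$, and to 0 otherwise. In the first case the relative error of AE-count has order $\sigma_m$. In the second case $\sigma_m\to\infty$, so any estimate that ignores the instance fails, with high probability, to be within a constant factor. We now correct AE-count by inspecting bounded sets of constraints.

For disjoint $A,F\subseteq[m]$, put
$$D_F(A)=\sum_{H\subseteq F}(-1)^{|F|-|H|}\ln^+X(A\cup H),\qquad Y_L=\sum_{|F|\le L}D_F(\emptyset).$$
Then $Y_1=\ln EX_m$, which is AE-count. For $|H|\le L$, the number $X(H)$ is found by enumerating at most $d^{kL}$ assignments of $V(H)$. For fixed $L$, we can therefore compute $Y_L$ to any inverse-polynomial precision in deterministic polynomial time.

**Theorem 3.** *Fix $k\ge2$, $\alpha>0$, the limiting tightness in $(0,1)$, $\eta>0$ and $L\ge1$. Put $\beta=\min(\alpha/2,1)$. Uniformly for $m\le(1-\eta)m_*$,*
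$$E\,\big|\ln^+X_m-Y_L\big|\le n^{1-\beta(k-1)(L+1)+o(1)}.$$
*Consequently, for every $C>0$ there is $L=L(k,\alpha,C)$ such that, for large $n$, with probability at least $1-n^{-C}$ we have $X_m\ge1$ and $|\ln X_m-Y_L|\le n^{-C}$.*

The proof needs the fact that a distant constraint has little influence. For sets of variables $U$ and $S$, let $\operatorname{dist}(U,S)$ be the least $s\ge0$ for which there is a chain $U,S_{i_1},\dots,S_{i_s},S$ with consecutive sets intersecting. It is infinite if no such chain exists.

**Lemma 7.** *For every fixed $s\ge0$, every cavity $A$, every bounded $U$ disjoint from $T$, and every $j\in[m]$,*
$$\mathbf 1_{\{\operatorname{dist}(U,S_j)\ge s\}}\,\big\|\rho_U^A-\rho_U^{A\setminus\{j\}}\big\|_\infty\prec d^{-s/2}.$$

*Proof.* We use induction on $s$, for all bounds on $|T|$ and $|U|$ at once. Since $A\setminus\{j\}$ is also a cavity, the case $s=0$ is Lemma 4.

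Let $s\ge1$, and work on the event $\operatorname{dist}(U,S_j)\ge s$. Then $A$ and $A\setminus\{j\}$ have the same set $N$. Let $W$ and $W'$ be their functions (4), and compare the terms indexed by a bounded $H$.

If $U'=V(H)\setminus U$ is empty, the two terms are equal. Otherwise $\operatorname{dist}(U',S_j)\ge s-1$. Apply (9) with $c=\rho^B_{U'}-\rho^{B\setminus\{j\}}_{U'}$. By the induction hypothesis, the difference of the two terms is $\prec d^{-1/2}d^{-(s-1)/2}$.

Hence $\|W-W'\|_\infty\prec d^{-s/2}$. The claim follows from Lemma 4 and the identity
$$\frac W{\overline W}-\frac{W'}{\overline{W'}}=\frac{W-W'}{\overline W}+\frac{W'(\overline{W'}-\overline W)}{\overline W\,\overline{W'}}.\qquad\square$$

*Proof of Theorem 3.* For nonempty $F$, let $A_F=\{i:i<\min F\}$. Telescoping gives
$$\ln^+X_m=D_\emptyset(\emptyset)+\sum_jD_{\{j\}}([j-1]),\qquad D_F(A_F)=D_F(\emptyset)+\sum_{j<\min F}D_{F\cup\{j\}}([j-1]).$$
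By induction on $L$, with $\ell=L+1$,
$$\ln^+X_m-Y_L=\sum_{|F|=\ell}D_F(A_F).$$
We bound each summand in two ways. Fix $F$ with $|F|=\ell\ge2$, and write $A=A_F$.

(a) *A bound by the number of variables.* For $\emptyset\ne G\subseteq F$ put $u_G=\langle f_G\rangle_A$. Lemmas 1 and 4 give $u_G\prec d^{-|V(G)|/2}\le d^{-k/2}$. Since $\ell\ge2$, the alternating sum annihilates affine functions of $|H|$. Hence w.o.p.
$$D_F(A)=\sum_{H\subseteq F}(-1)^{|F|-|H|}\ln\Big(1+\sum_{\emptyset\ne G\subseteq H}u_G\Big).$$
Expand each logarithm to order $\ell$. The remainder is $\prec d^{-k(\ell+1)/2}$. A monomial $u_{G_1}\cdots u_{G_q}$ appears, with the same coefficient, for exactly those $H$ that contain $G_1\cup\dots\cup G_q$. It therefore cancels unless this union is $F$, in which case $\sum_i|V(G_i)|\ge|V(F)|$. Thus
$$D_F(A)\prec d^{-|V(F)|/2}.$$

(b) *A bound by distance.* Let $i,j\in F$ be distinct. Then $D_F(A)$ is a signed sum of $2^{\ell-2}$ terms $D_{\{i,j\}}(A')$, and w.o.p.
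$$D_{\{i,j\}}(A')=\ln\langle\psi_i\rangle_{A'\cup\{j\}}-\ln\langle\psi_i\rangle_{A'}.$$
By Lemma 5, both averages are at least $1/2$ w.o.p. They differ by at most $\|\rho_{S_i}^{A'\cup\{j\}}-\rho_{S_i}^{A'}\|_\infty$. Lemma 7 therefore gives, for every fixed $s$,
$$\mathbf 1_{\{\operatorname{dist}(S_i,S_j)\ge s\}}D_F(A)\prec d^{-s/2}.$$

Choose a constant $s$ with $m^\ell d^{-s/2}\le n^{-k\ell}$. Apply (b) to the sets $F$ that contain two scopes at distance at least $s$. By the degree bound, w.o.p. only $m(\ln n)^{O(1)}$ sets remain, and to these we apply (a). We obtain
$$\ln^+X_m-Y_L\prec nd^{-v/2}+n^{-k\ell},\qquad v=\min\Big((k-1)\ell,\ \min_{|F|=\ell}|V(F)|\Big).$$
For an integer $z\ge1$, a union bound gives
$$\Pr[v=(k-1)\ell-z]=O\big(m^\ell n^{(k-1)\ell-z}n^{-k\ell}\big)\le n^{-z+o(1)}.$$
Hence
$$Ed^{-v/2}\le n^{o(1)}\max_{0\le z\le(k-1)\ell}n^{-z-\alpha((k-1)\ell-z)/2}\le n^{-\beta(k-1)\ell+o(1)}.$$
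The error $|\ln^+X_m-Y_L|$ is always polynomially bounded, so taking expectations proves the first claim. The second follows from Markov's inequality and Lemma 4, once $\beta(k-1)(L+1)>2C+1$. □

Theorem 3 also identifies the centre of the Gaussian window. If $\beta(k-1)(L+1)>1$, taking expectations gives
$$E\ln^+X_m=\sum_{\ell=0}^L\binom m\ell\sum_{i=0}^\ell(-1)^{\ell-i}\binom\ell iE\ln^+X_i+o(1).\tag{14}$$
The double sum is a polynomial in $m$ whose coefficients involve only instances with at most $L$ constraints. In case (ii) of Theorem 1, $h(m)=E\ln^+X_m-(n/t)\ln d$ has slope $-(1+o(1))\ln\tau$. So, for large $n$, $m_{cr}$ is within 2 of the largest integer $m\le m_0+n$ at which this polynomial is at least $(n/t)\ln d$.

**Corollary.** *Under the assumptions of Theorem 1, a deterministic polynomial-time algorithm decides #CSP($\ge d^{n/t}$) on Model RB correctly with probability $1-o(1)$, uniformly in $m$.*

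*Proof.* Answer yes if $m<m_0-n$ and no if $m>m_0+n$. These answers are correct with probability $1-o(1)$ by Theorem 1.

Otherwise, take $C>k\alpha$ and the corresponding $L$ from Theorem 3, and compare $Y_L$ with $(n/t)\ln d$ to precision $n^{-C}$. Outside an event of probability at most $n^{-C}$, a wrong answer requires $|\ln X_m-(n/t)\ln d|\le2n^{-C}$. Since $n^{-C}=o(\sigma_m)$, Theorem 2 shows that this has probability $o(1)$. □

## Conclusion

For all fixed $k\ge2$, $\alpha>0$, $0<p<1$ and $1<t<\infty$, we have determined the scaling window of #CSP($\ge d^{n/t}$) in Model RB. The exponent $\alpha=1/(2k-1)$, known as a limit of the second moment method, separates a transition within one constraint from a displaced Gaussian transition. At any fixed density below the satisfiability threshold, bounded sets of constraints determine the number of solutions of a typical instance to any inverse-polynomial relative accuracy. The counting transition therefore causes no superpolynomial peak in the cost of deciding typical instances. Our estimates require the density to stay a fixed fraction below the satisfiability threshold, so they do not describe the window in the limiting case $t=\infty$.
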